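# Linear Approximation With Random Subspaces: How Much Randomization Can Save

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether a random $P$-dimensional space of features, required to approximate each target of a compact class with probability $1/2$, can do better than every fixed space. We determine the largest possible gain up to logarithmic factors. If the error is measured in a given norm of Rademacher type $p\in[1,2]$ and $m\gtrsim P\log^2(2P)$, then some fixed $m$-dimensional space approximates the whole class with an error larger by a factor at most $1+P^{1/p}/\sqrt m$, up to powers of $\log(2P)$ and of the type constant. For every $p$ we construct normed spaces that attain this factor. In an arbitrary norm, $O(P^2)$ fixed features replace $P$ random ones at a constant loss in accuracy, and the order $P^2$ is optimal. This already occurs for linear functions on a convex body, approximated by linear functions in the uniform norm. The largest improvement that randomization can bring to a polynomial rate, over all spaces of type $p$, is exactly $1/p-1/2$.

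**Keywords:** random features, Kolmogorov widths, derandomization, Rademacher type

## 1. Introduction

We consider the approximation step of a regression problem. Let $\mathcal F$ be a real vector space, typically the span of a family of initial features, with a norm $\|\cdot\|$ that measures the error. The unknown target belongs to a nonempty compact class $\mathcal K\subset\mathcal F$. Before seeing it, one selects a subspace $W\subset\mathcal F$ in which an estimate will be built, and pays at least $\operatorname{dist}(f,W)=\inf_{g\in W}\|f-g\|$. The best guarantee available with $m$ fixed features is the Kolmogorov width

$$d_m(\mathcal K)\stackrel{\rm def}{=}\inf_{W\subset\mathcal F,\ \dim W\le m}\ \sup_{f\in\mathcal K}\operatorname{dist}(f,W).$$

Guarantees for random features usually fix the target first. We therefore define the *randomized width* $r_P(\mathcal K)$ as the infimum of the $\varepsilon>0$ for which some random subspace $\mathcal G\subset\mathcal F$, of dimension at most $P$, satisfies

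$$\mathbb P\big(\operatorname{dist}(f,\mathcal G)\le\varepsilon\big)\ge 1/2\quad\text{for every } f\in\mathcal K. \tag{1}$$

The law of $\mathcal G$ is arbitrary, so the features may be dependent and non-Gaussian. Clearly $r_P\le d_P$. Summing $\lceil\log_2(1/\delta)\rceil$ independent copies of $\mathcal G$ raises the confidence to $1-\delta$.

**Norms and type.** For $1\le p\le2$, the type constant $T_p(\mathcal F)$ is the least $T$ such that

$$\Big(\mathbb E\Big\|\sum_i\epsilon_if_i\Big\|^2\Big)^{1/2}\le T\Big(\sum_i\|f_i\|^p\Big)^{1/p}$$

for all finite families $(f_i)$, where the $\epsilon_i$ are independent uniform signs. Every nonzero normed space has $T_1=1$. It is classical that $T_p(L_p)=1$ for $p\le2$, and that $T_2(L_s)\le\sqrt s$ for $2\le s<\infty$.

**Motivation.** Maillard and Munos (2012) perform least squares in the span of $P$ Gaussian random features. One of their arguments for the method (their Sections 2.1 and 5.2) is that a fixed space has bad targets, whereas a random space is unlikely to be bad for any particular one. We ask how much this protection is worth against the *best* fixed space. For the mean squared error in a Hilbert space, a trace argument shows that it is worth only constants. That argument needs orthogonal projections. For general norms we know of no earlier sharp comparison, nor of a class for which $r_P$ has a better polynomial rate than $d_P$.

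**Outline of the paper.** Section 2 states the main results. Section 3 collects the Gaussian tools. Section 4 reviews earlier work, describes the upper and lower bound constructions, and derives the consequences for rates. Section 5 is a discussion, and the proofs are in Appendix A.

Throughout, $C$ and $c$ are positive numerical constants that may change from line to line. We write $|\cdot|_2$ for the Euclidean norm, $\#$ for cardinality and $\xi$ for a standard Gaussian vector, and we set $L\stackrel{\rm def}{=}\log(2P)$.

## 2. Summary Of The Results

**Theorem 1 (Removing the randomness)** *Let $1\le p\le2$ and $T=T_p(\mathcal F)<\infty$. For every compact $\mathcal K\subset\mathcal F$, every $P\ge1$ and every $m\ge CPL^2$,*

$$d_m(\mathcal K)\le CL\Big(1+T^2L^3\,\frac{P^{1/p}}{\sqrt m}\Big)\,r_P(\mathcal K).$$

The factor $P^{1/p}/\sqrt m$ cannot be avoided.

**Theorem 2 (Matching examples)** *Let $1\le p\le2$, $P\ge2$ and $m=tP$, where $t$ is an integer with $\log P\le t\le cP$. Put $\Delta=P^{1/p}/\sqrt m$. There exist a norm on $\mathcal F=\mathbb R^{4m}$ with $T_p(\mathcal F)=1$ and a finite class $\mathcal K\subset\mathcal F$ such that*

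$$r_P(\mathcal K)\le1,\qquad d_m(\mathcal K)\ge c\Delta,\qquad \max_{f\in\mathcal K}\|f\|\le\Delta.$$

*For $p=1$, $\mathcal F$ is the space of linear functions on a convex body $\mathcal X\subset\mathbb R^{4m}$, with the uniform norm.*

A Euclidean ball of dimension larger than $m$ has $d_m\ge r_P$. Hence, for all $m\ge CPL^2$, the worst ratio $d_m/r_P$ over spaces with bounded type $p$ constant is

$$1+\frac{P^{1/p}}{\sqrt m}$$

up to powers of $L$. In this sense, $P$ random features can be worth $P^{2/p}$ fixed ones, and no more. At the quadratic end the logarithms disappear.

**Theorem 3 (Arbitrary norms)** *In any normed space, for every compact $\mathcal K$, all integers $1\le s\le P$ and all $m\ge CPs\log(eP/s)$,*

$$d_m(\mathcal K)\le C\sqrt{P/s}\ r_P(\mathcal K).$$

*In particular, $d_m(\mathcal K)\le C\,r_P(\mathcal K)$ for $m\ge CP^2$.*

**Example:** Let the error be measured in $L_s$ of a given input distribution, with $2\le s<\infty$. By Theorem 1, $O(s^2PL^6)$ fixed features match any scheme with $P$ random features, up to a factor $O(L)$ in the error.

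The uniform norm behaves differently. Fix any $R\ge1$ and let $P$ be large. Theorem 2 gives a linear regression model in which $P$ random coordinates approximate each target within $1$ with probability $1/2$. Yet every choice of $cP^2/R^2$ fixed linear features has error at least $R$ on some target.

### 2.1 Comments

**Little randomness is needed.** In Theorem 2 the coordinates are split into $4t$ groups of size $P$, and the random space is spanned by one group chosen uniformly. The fixed space is allowed a quarter of the total dimension and may mix the groups arbitrarily.

**Why repetition is not enough.** One can cover a net of $\mathcal K$ by summing independent copies of $\mathcal G$. The net may have size exponential in $P$, so this argument only gives about $P^2$ features, whatever the norm. The proof of Theorem 1 instead averages the approximations supplied by many copies, and compresses this average with a Gaussian random projection.

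## 3. Gaussian Tools

### 3.1 Reminder of Classical Inequalities

We use four standard results, all found in Pisier (1989). For a bounded set $S\subset\mathbb R^n$, write $w(S)=\mathbb E\sup_{x\in S}\langle x,\xi\rangle$.

- **Sudakov's inequality.** If the points of $S$ are at mutual Euclidean distance at least $1$, then $\log\#S\le Cw(S)^2$.
- **Urysohn's inequality.** A compact $S\subset\mathbb R^n$ satisfies $\operatorname{vol}(S)^{1/n}\le Cw(S)/n$.
- **Pisier's inequality.** For any norm on $\mathbb R^n$ and any measurable map $y$ from $\mathbb R^n$ to its unit ball, the matrix $A=\mathbb E[y(\xi)\xi^T]$ satisfies $\mathbb E\|A\xi\|\le C\log(2n)$.
- **The inequality of Pajor and Tomczak-Jaegermann (1986).** For a linear map $U$ from $\mathbb R^n$ to a normed space and any integer $M\ge1$, there is a subspace $W$ of dimension at most $M$ with
$$\sup_{|z|_2\le1}\operatorname{dist}(Uz,W)\le C\,\mathbb E\|U\xi\|/\sqrt M. \tag{2}$$

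We also use the equivalence $(\mathbb E\|U\xi\|^2)^{1/2}\le C\,\mathbb E\|U\xi\|$ of Gaussian moments.

Type constants do not increase under quotients. By Minkowski's inequality in $L_{2/p}$, they also do not increase when seminorms $\|\cdot\|_\omega$ are combined into $(\int\|\cdot\|_\omega^2\,d\lambda(\omega))^{1/2}$.

### 3.2 A Gaussian Feature Adapted to a Finite Set

The next lemma provides a Gaussian feature $u\xi$ of small norm whose covariance ellipsoid covers a given finite set efficiently.

**Lemma 4** *Let $E$ be a normed space of dimension $n\ge1$ with $T_p(E)\le T$. Let $\mathcal S$ be a finite subset of its unit ball that spans $E$, and let $\tau\ge\log(2\#\mathcal S)$. There is an isomorphism $u:\mathbb R^n\to E$ such that*

$$\mathbb E\|u\xi\|\cdot\mathbb E\max_{g\in\mathcal S}|\langle u^{-1}g,\xi\rangle|\le CT\log^2(2n)\;n^{1/p}\tau^{1-1/p}.$$

With the whole unit ball in place of $\mathcal S$, the bound $Cn\log(2n)$ is the classical estimate of Figiel and Tomczak-Jaegermann (1979) combined with Pisier's inequality. The point here is the extra factor $(\tau/n)^{1-1/p}$. The proof uses first-order conditions for an extremal position, as in Giannopoulos and Milman (2000), a volume comparison in the spirit of Milman and Pisier (1987), and Maurey's empirical method (Pisier, 1981).

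## 4. Approximation With Random Subspaces

### 4.1 Reminder of Existing Results

In a Hilbert space, the expected orthogonal projection onto $\mathcal G$ has trace at most $P$. It thus has at most $2P$ eigenvalues above $1/2$, and the corresponding eigenspace $W$ satisfies

$$\operatorname{dist}(f,W)^2\le2\,\mathbb E\operatorname{dist}(f,\mathcal G)^2\quad\text{for all }f.$$

Such trace arguments go back at least to Ismagilov (1968). Related ones give the lower bounds for random features of Kamath et al. (2020) and Hsu et al. (2021).

For particular feature distributions and classes, one draw is known to approximate the whole class (Bach, 2017; Chen et al., 2023). Theorem 2 shows that this can fail for general random subspaces, even after considerable oversampling.

Randomization is also known to help *algorithms* with limited access to $f$; see Mathé (1991) and, for general bounds on the gain, Krieg et al. (2024). The basic example is a Euclidean ball in the maximum norm. There a good fixed subspace exists by Kashin (1977), and randomness only helps to find the approximant. In our setting the best approximant is given for free.

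### 4.2 From a Random Subspace to a Fixed One

For the upper bounds we may rescale so that (1) holds with $\varepsilon=1$. By compactness we may replace $\mathcal K$ by a finite, arbitrarily fine net inside it. We may then assume that $\mathcal G$ takes finitely many values, by keeping one realization for each possible set $\{f\in\mathcal K:\operatorname{dist}(f,\mathcal G)\le1\}$. So we work under the assumption

$$\mathcal K\text{ is finite and }\ \mathbb P(\operatorname{dist}(f,\mathcal G)\le1)\ge1/2\ \text{ for all }f\in\mathcal K. \tag{H}$$

By averaging, every subset of $\mathcal K$ has at least half of its elements within distance $1$ of some single realization of $\mathcal G$.

**Lemma 5** *Under (H), there is a subspace $W_0$ of dimension at most $2P$ such that, in the quotient norm of $\mathcal F/W_0$, all targets have norm at most $7P^2$ and $\mathcal K$ contains a $3$-net of cardinality at most $2(17P^2)^P$.*

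At the price of $2P$ dimensions and an additive error $3$, we may therefore also assume

$$\max_{f\in\mathcal K}\|f\|\le7P^2,\qquad\log(2\#\mathcal K)\le CPL. \tag{3}$$

The main step divides the logarithm of the number of targets by a constant factor. Its cost does not depend on that number.

**Lemma 6** *Assume (H), (3) and $T_p(\mathcal F)\le T$. Let $\mathcal A\subset\mathcal K$ be nonempty, $\tau=\log(2\#\mathcal A)$, and $M\ge1$ an integer. There exist $\mathcal A'\subset\mathcal A$ with $\#\mathcal A'\le10\tau e^{\tau/4}$ and a subspace $W$ of dimension at most $M+CPL$ such that, for all $f\in\mathcal A$,*

$$\operatorname{dist}\big(f,\operatorname{conv}(\mathcal A')+W\big)\le2+CT^2L^2\,\frac{P^{1/p}}{\sqrt M}.$$

The proof uses about $\tau$ realizations of $\mathcal G$. Averaging over them costs a factor $\tau^{1/p-1/2}$ in a space of type $p$. Inside each realization, Lemma 4 gains exactly the inverse factor. Theorem 1 follows by applying Lemma 6 $O(L)$ times.

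### 4.3 Construction of the Extremal Classes

Let $P$ and $t$ be as in Theorem 2. Split $\mathbb R^{4tP}$ into coordinate blocks $V_1,\dots,V_{4t}$ of dimension $P$. Let $\mathcal I$ be an index set in which each $i$ carries a set $S_i\subset\{1,\dots,4t\}$ of size $2t$, each such set being carried by exactly $P^5$ indices.

For $i\in\mathcal I$ and $j\in S_i$, draw $g_{ij}\in V_j$ with independent uniform coordinates $\pm P^{-1/2}$, independently for all pairs $(i,j)$. The targets are

$$f_i\stackrel{\rm def}{=}\frac1{2t}\sum_{j\in S_i}g_{ij}.$$

The input space is the symmetric convex body

$$\mathcal X\stackrel{\rm def}{=}\Big\{x:\ |x|_2\le\sqrt P,\ \ |\langle x,f_i\rangle|\le\sqrt{P/t},\ \ |\langle x,f_i-g_{ij}\rangle|\le1\ \ \text{for all }i\in\mathcal I,\ j\in S_i\Big\}.$$

A vector $f$ is viewed as the function $x\mapsto\langle x,f\rangle$ on $\mathcal X$, with uniform norm $\|f\|_\infty$. Defining a norm by random constraints is an idea of Gluskin (1981).

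By construction, $f_i$ is within distance $1$ of half of the blocks. On the other hand, different blocks represent it by independent vectors, so a subspace cannot profit from aligning them. The next lemma makes this precise.

**Lemma 7** *There is a numerical constant $C_1\ge3$ such that the following holds with positive probability, for $\eta=C_1\sqrt{t/P}$. For every subspace $W$ of dimension at most $tP$, there are $i\in\mathcal I$ and $z\in W^\perp$ with $|z|_2\le3\sqrt t$ and*

$$\big|\langle z,g_{lj}\rangle-\mathbf 1_{\{l=i\}}\big|\le2\eta\quad\text{for all }l\in\mathcal I,\ j\in S_l.$$

A multiple of $z$ is then an input at which all functions of $W$ vanish while $f_i$ is large. This gives Theorem 2 for $p=1$. The other values of $p$ follow by interpolation with the Euclidean norm.

### 4.4 Rates of Approximation

**Corollary 8** *Let $1\le p\le2$ and $\alpha>0$.*

*(i) If $T_p(\mathcal F)<\infty$, $\mathcal K$ is compact and $r_P(\mathcal K)=O(P^{-\alpha})$, then $d_m(\mathcal K)\le m^{-\beta+o(1)}$ with*

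$$\beta=\max\Big\{\alpha-\Big(\frac1p-\frac12\Big),\ \frac{p\alpha}2\Big\}.$$

*(ii) If $p<2$, there is a compact class in a Banach space with $T_p=1$ such that $r_P=O(P^{-\alpha})$ and $\limsup_m m^{\beta'}d_m>0$, where*

$$\beta'=\alpha\,\frac{2\alpha+1}{2\alpha+2/p}<\alpha.$$

We have $\alpha-\beta'\to1/p-1/2$ as $\alpha\to\infty$, and $\beta'/\alpha\to p/2$ as $\alpha\to0$. So neither constant in (i) can be improved uniformly in $\alpha$. In particular, the supremum of the gain in rate over spaces of type $p$ is $1/p-1/2$.

## 5. Discussion

### 5.1 Average Widths

A standard way to bound $d_m$ from below is to put a prior on the targets and show that every subspace is far from a typical one; see Malykhin (2022) and Malykhin and Ryutin (2024). For finite $\mathcal K$, the minimax theorem shows that (1) is achievable if and only if, for every prior, some fixed subspace of dimension at most $P$ is within $\varepsilon$ of half of the mass. Thus $r_P$ is the best bound that such a median argument can give. Theorems 1 and 2 measure its worst-case loss, which is logarithmic in type 2 and can be polynomial in every smaller type.

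### 5.2 Adaptivity

The fixed subspace in Theorem 1 depends on the norm, hence on the input distribution. The Gaussian features of Maillard and Munos (2012) are drawn without knowing this distribution. Our results concern protection against an unknown target, and leave that other benefit of their method untouched.

### 5.3 Limits of the Results

The subspaces are required to lie in $\mathcal F$, and widths can decrease when the ambient space is enlarged (Oikhberg and Ostrovskii, 2012). We do not know whether a polynomial gain occurs when $\mathcal F$ is all of $C([0,1])$, or $L_p$ with $p<2$. Corollary 8 does not determine the worst deterministic exponent for each individual $\alpha$ when $p<2$. Finally, the upper bounds are existence results, and we make no claim about computational cost.

## Appendix A. Technical Details

### A.1 Proof of Lemma 4

**Proof** *Step 1. An extremal position.* Identify $E$ with $\mathbb R^n$. Let $B$ be its unit ball and $\|\cdot\|_\circ$ the dual norm. Let $\mathcal C=\operatorname{conv}(\pm\mathcal S)$, with gauge $\|\cdot\|_{\mathcal C}$ and support function $h$. We must bound the minimum of $\Phi(u)\Psi(u)$, where

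$$\Phi(u)=\mathbb E\|u\xi\|,\qquad\Psi(u)=\mathbb E\,h\big((u^{-1})^T\xi\big).$$

The product is continuous, invariant under scaling, and bounded below by a positive multiple of the condition number of $u$. It therefore has a minimizer. After a change of coordinates, this minimizer is the identity $I$, and $\Phi(I)=\Psi(I)$.

Let $y(\xi)$ and $x(\xi)$ be the gradients of $\|\cdot\|$ and $h$ at $\xi$. They exist almost surely, with $\|y\|_\circ\le1$ and $x\in\mathcal C$. By dominated convergence, the gradients of $\Phi$ and $\Psi$ at $I$ are $\mathbb E[y\xi^T]$ and $-\mathbb E[\xi x^T]$. Minimality gives

$$A\stackrel{\rm def}{=}\mathbb E[y\xi^T]=\mathbb E[\xi x^T].$$

Since $\Phi$ is constant on the orthogonal group, $A$ is symmetric. Moreover $\operatorname{tr}A=\mathbb E\langle y,\xi\rangle=\Phi(I)$. With $\kappa=C\log(2n)$, Pisier's inequality applied to $x$ and to $y$ gives

$$\mathbb E\|A\xi\|_{\mathcal C}\le\kappa,\qquad\mathbb E\|A\xi\|_\circ\le\kappa. \tag{4}$$

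*Step 2. Covering $\mathcal C$.* We claim that, for each integer $r\ge1$, $\mathcal C$ is covered by at most $e^r$ translates of $\varepsilon_rB$, where $\varepsilon_r=4T(\tau/r)^{1-1/p}$.

If $r<\tau$, one translate suffices. Otherwise let $s=\lfloor r/\tau\rfloor\ge r/(2\tau)$. A point of $\mathcal C$ is the mean of a random element of $\pm\mathcal S$. By symmetrization and the type inequality, its expected distance to the average of $s$ independent copies is at most $2Ts^{1/p-1}\le\varepsilon_r$. There are at most $(2\#\mathcal S)^s\le e^r$ such averages, which proves the claim.

*Step 3. The eigenvalues of $A$.* Let $\sigma_1\ge\dots\ge\sigma_n$ be their absolute values, and fix $r$ with $\sigma_r>0$. Let $\Pi$ be the orthogonal projection onto the span $H$ of the first $r$ eigenvectors. Then $\sigma_r\Pi=AQ$ for a Euclidean contraction $Q$. Since $Q$ is a convex combination of orthogonal matrices, (4) implies

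$$\mathbb E\|\Pi\xi\|_{\mathcal C}\le\kappa/\sigma_r,\qquad w(\Pi B)=\mathbb E\|\Pi\xi\|_\circ\le\kappa/\sigma_r.$$

By Markov's inequality, $\Pi\xi\in(2\kappa/\sigma_r)\mathcal C$ with probability at least $1/2$. By Step 2, it then lies in a fixed union of at most $e^r$ translates of $(2\kappa\varepsilon_r/\sigma_r)\Pi B$ in $H$. The density of $\Pi\xi$ on $H$ is at most $1$, so Urysohn's inequality gives

$$\frac12\le e^r\Big(\frac{C\kappa^2\varepsilon_r}{r\sigma_r^2}\Big)^r.$$

Thus $\sigma_r^2\le C\kappa^2T\tau^{1-1/p}r^{1/p-2}$. Since $\sum_{r\le n}r^{1/(2p)-1}\le4n^{1/(2p)}$, we conclude that

$$\Phi(I)\Psi(I)=(\operatorname{tr}A)^2\le\Big(\sum_r\sigma_r\Big)^2\le C\kappa^2T\,n^{1/p}\tau^{1-1/p}.\qquad\blacksquare$$

### A.2 Proof of Lemma 5

**Proof** We use the classical maximal determinant argument, with a penalty on the size. Let $\Lambda=7P^2$. Consider all $0\le s\le2P+1$, all $f_1,\dots,f_s\in\mathcal K$, and all functionals $\lambda_1,\dots,\lambda_s$ of norm at most $1$. Maximize

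$$\Lambda^{-s}|\det A|,\qquad A=(\lambda_a(f_b))_{a,b\le s},$$

where the empty determinant equals $1$. The maximum exists because $\mathcal K$ is finite. It is at least $1$, so $A$ is invertible.

Comparison with the minors of size $s-1$ shows that the entries of $A^{-1}$ are at most $1/\Lambda$ in absolute value. Hence the functionals $\lambda'_a=\sum_b(A^{-1})_{ab}\lambda_b$ are biorthogonal to the $f_b$ and have norm at most $s/\Lambda$.

Suppose that $s=2P+1$. By (H), one realization of $\mathcal G$ contains points $g_b$ with $\|f_b-g_b\|\le1$ for all $b$ in a set $J$ of size $P+1$. The matrix $(\lambda'_a(g_b))_{a,b\in J}$ differs from the identity by at most $s/\Lambda$ in each entry. As $(P+1)s/\Lambda\le6/7$, it is invertible. This contradicts $\dim\mathcal G\le P$, so $s\le2P$.

Let $W_0=\operatorname{span}(f_1,\dots,f_s)$. For $f\in\mathcal K$, put $e=f-\sum_b\lambda'_b(f)f_b$. Bordering $A$ with $f$ and a functional $\lambda$ of norm at most $1$ multiplies its determinant by $\lambda(e)$. Maximality gives $|\lambda(e)|\le\Lambda$, and therefore $\operatorname{dist}(f,W_0)\le\Lambda$.

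In $\mathcal F/W_0$, take a maximal subset of $\mathcal K$ with mutual distances larger than $3$. It is a $3$-net. At least half of its points are within distance $1$ of one realization of $\mathcal G$. Their approximants are more than $1$ apart and lie in a ball of radius $\Lambda+1$ of a space of dimension at most $P$. Comparing volumes, there are at most $(2\Lambda+3)^P\le(17P^2)^P$ of them. $\blacksquare$

### A.3 Proof of Lemma 6

**Proof** *Step 1. An auxiliary norm.* Let $V$ be the sum of $\lceil\log_2(49P^4)\rceil$ independent copies of $\mathcal G$, so that $\dim V\le CPL$. Define

$$\|g\|_\star^2\stackrel{\rm def}{=}\mathbb E\operatorname{dist}(g,V)^2+\frac{\|g\|^2}{49P^4}.$$

By Section 3.1, this norm has type $p$ constant at most $T$. Clearly $\|\cdot\|_\star\le\sqrt2\|\cdot\|$. For $f\in\mathcal K$, the event $\operatorname{dist}(f,V)>1$ has probability at most $1/(49P^4)$, so (3) gives $\|f\|_\star^2\le3$.

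*Step 2. Selecting realizations.* Draw $k=\lceil8\tau\rceil\le10\tau$ independent copies $G_1,\dots,G_k$ of $\mathcal G$, and let $J(f)=\{j:\operatorname{dist}(f,G_j)\le1\}$. By Hoeffding's inequality,

$$\mathbb P\big(\#J(f)<k/4\big)\le e^{-k/8}\le\frac1{2\#\mathcal A}.$$

Fix an outcome with $\#J(f)\ge k/4$ for all $f\in\mathcal A$. For $j\in J(f)$, choose $g_{j,f}\in G_j$ with $\|f-g_{j,f}\|\le1$. Then $\|g_{j,f}\|_\star\le4$. Let $\mathcal S_j=\{g_{j,f}:f\in\mathcal A,\ j\in J(f)\}$.

*Step 3. A net in each realization.* Apply Lemma 4 to $\mathcal S_j/4$ in its span, with the norm $\|\cdot\|_\star$. Rescale the resulting map $u_j$ so that

$$\mathbb E\max_{g\in\mathcal S_j}|\langle u_j^{-1}g,\xi\rangle|=c\sqrt\tau.$$

Then

$$\mathbb E\|u_j\xi\|_\star\le CTL^2P^{1/p}\tau^{1/2-1/p}. \tag{5}$$

For $c$ small enough, Sudakov's inequality shows that $u_j^{-1}\mathcal S_j$ contains a Euclidean $1$-net of size at most $e^{\tau/4}$. (If $\mathcal S_j\subset\{0\}$, take $u_j=0$ and use $\mathcal S_j$ itself as the net.)

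For each $j$ and each net point, keep one target that gives rise to it. These targets form $\mathcal A'$, and $\#\mathcal A'\le ke^{\tau/4}$. For every $f\in\mathcal A$ and $j\in J(f)$ there is now $f_j\in\mathcal A'$ with

$$g_{j,f}-g_{j,f_j}=u_jz_j,\qquad|z_j|_2\le1.$$

In particular, $\|f-f_j-u_jz_j\|\le2$.

*Step 4. Averaging.* Define $U(v_1,\dots,v_k)=2k^{-1/2}\sum_ju_jv_j$. Averaging the last inequality over $j\in J(f)$ gives

$$\operatorname{dist}\big(f-Uz,\ \operatorname{conv}(\mathcal A')\big)\le2, \tag{6}$$

where $z$ has components $\sqrt k\,z_j/(2\#J(f))$ for $j\in J(f)$ and zero elsewhere. We have $|z|_2^2\le k/(4\#J(f))\le1$.

The vectors $u_j\xi_j$ are independent and symmetric. The type inequality, the equivalence of Gaussian moments and (5) yield

$$\mathbb E\|U\xi\|_\star\le CTk^{1/p-1/2}\max_j\mathbb E\|u_j\xi_j\|_\star\le CT^2L^2P^{1/p}.$$

By the definition of $\|\cdot\|_\star$, some realization $V_0$ of $V$ satisfies $\mathbb E_\xi\operatorname{dist}(U\xi,V_0)\le\mathbb E\|U\xi\|_\star$. Apply (2) in $\mathcal F/V_0$. We obtain $W\supset V_0$, of dimension at most $M+CPL$, such that

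$$\operatorname{dist}(Uz,W)\le CT^2L^2P^{1/p}/\sqrt M\quad\text{whenever }|z|_2\le1.$$

Together with (6), this proves the lemma. $\blacksquare$

### A.4 Proof of Theorem 1

**Proof** Make the reductions of Section 4.2. Apply Lemma 6 to $\mathcal K$, then to the subset it produces, and so on, always with the same $M$. Each application replaces $\tau$ by at most $\tau/4+\log(20\tau)$, which is at most $\tau/2$ as long as $\tau$ exceeds a numerical constant. By (3), after at most $CL$ applications only a bounded number of targets remain.

Let $W$ be spanned by these targets and by all the subspaces produced. Since $\operatorname{dist}(\cdot,W)$ is convex, the errors of the successive steps add up. Including the cost of Lemma 5, the dimension is at most $CL(M+PL)$ and the error is at most

$$3+CL\big(2+CT^2L^2P^{1/p}/\sqrt M\big).$$

For $m\ge CPL^2$ with $C$ large enough, the choice $M=\lfloor cm/L\rfloor$ makes the dimension at most $m$ and gives the stated bound. $\blacksquare$

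### A.5 Proof of Theorem 3

**Proof** We use the tensor power argument of Barvinok (2014). It rests on the following consequence of the theorem of Kiefer and Wolfowitz (1960). A finite nonempty set $Y$ in a space of dimension $D\ge1$ has a subset $Y'$ of size at most $D^2$ such that $\max_Y\mu^2\le D\max_{Y'}\mu^2$ for every linear form $\mu$.

Assume (H) and (3). By repeated halving, any nonempty $\mathcal A\subset\mathcal K$ is within distance $1$ of a union of at most $1+\log_2\#\mathcal A$ realizations of $\mathcal G$. So $\mathcal K$ splits into $k\le CPL$ parts, each having approximants $g_f$ in a single realization, with $\|f-g_f\|\le1$.

For each part, the symmetric tensors $g_f^{\otimes s}$ lie in a space of dimension at most

$$D=\binom{P+s-1}{s}\le(2eP/s)^s.$$

Apply the quoted fact to them, with $\mu=\lambda^{\otimes s}$. Collecting the subsets gives $\mathcal A\subset\mathcal K$ with $\#\mathcal A\le kD^2$ such that, for every functional $\lambda$,

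$$\max_{f\in\mathcal K}|\lambda(g_f)|\le\sqrt{2eP/s}\ \max_{f\in\mathcal A}|\lambda(g_f)|.$$

Let $W$ be the sum of at most $1+\log_2(kD^2)$ realizations that cover $\mathcal A$ within distance $1$. Since $s\log(eP/s)\ge\log(eP)$, we have $\dim W\le CPs\log(eP/s)$.

If $\lambda$ has norm at most $1$ and vanishes on $W$, then $|\lambda(g_f)|\le2$ on $\mathcal A$. Hence $|\lambda(f)|\le1+2\sqrt{2eP/s}$ on $\mathcal K$. By the Hahn-Banach theorem, the same bound holds for $\operatorname{dist}(f,W)$. Adding the cost of Lemma 5 concludes the proof. $\blacksquare$

### A.6 Proof of Lemma 7

**Proof** The constant $C_1$ is fixed in Step 1. The constant $c$ in the condition $t\le cP$ is then taken small enough that $\eta\le1/4$ and that $P$ is large.

*Step 1. A fixed projection.* Let $\Pi$ be an orthogonal projection of rank at most $tP$. Let $\ell_j$ be the trace of its $j$th diagonal block, divided by $P$. Since $\ell_j\ge0$ and $\sum_j\ell_j\le t$, there is a set $S$ of $2t$ blocks with $\ell_j\le1/2$. Let $J=\{i:S_i=S\}$, so that $\#J=P^5$. For $i\in J$, define

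$$s_i=\sum_{j\in S}\frac{g_{ij}}{1-\ell_j},\qquad z_i=(I-\Pi)s_i.$$

Then $|s_i|_2\le2\sqrt{2t}\le3\sqrt t$. Say that $l\in\mathcal I$ *spoils* $i$ if $|\langle z_i,g_{lj}\rangle-\mathbf 1_{\{l=i\}}|>\eta$ for some $j\in S_l$.

Condition on all vectors whose first index is not $i$. For $l\ne i$, the variable $\langle z_i,g_{lj}\rangle=\langle s_i,(I-\Pi)g_{lj}\rangle$ is a sum of independent signs whose squared coefficients add up to at most $4/P$. It exceeds $\eta$ in absolute value with probability at most $2e^{-\eta^2P/8}$.

For $l=i$, the variable $\langle z_i,g_{ij}\rangle$ is a quadratic form in independent signs, with mean $(1-\ell_j)/(1-\ell_j)=1$. Its matrix $Q$ has operator norm at most $2/P$ and rank at most $P$, so $\|Q\|_{\rm HS}^2\le4/P$. The Hanson-Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation larger than $\eta$ by

$$2\exp\Big(-c\min\Big\{\frac{\eta^2}{\|Q\|_{\rm HS}^2},\frac\eta{\|Q\|_{\rm op}}\Big\}\Big)\le2e^{-c\eta^2P}.$$

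There are at most $2t\cdot16^tP^5\le2t(16e^5)^t$ pairs $(l,j)$, and $\eta^2P=C_1^2t$. For $C_1$ large enough, the conditional probability that $i$ is spoiled is therefore at most $2^{-8}$.

*Step 2. Some index is not spoiled.* Suppose that each $i\in J$ is spoiled by some $l(i)$. Then there is $J'\subset J$ with $\#J'\ge\#J/4$ such that every $i\in J'$ has $l(i)=i$ or $l(i)\notin J'$. To see this, mark each element of $J$ independently with probability $1/2$, and keep the marked $i$ for which $l(i)=i$ or $l(i)$ is unmarked. Each $i$ is kept with probability at least $1/4$.

Now fix $J'$ and condition on the vectors with first index outside $J'$. The events "$i$ is spoiled by itself or by an index outside $J'$", for $i\in J'$, are then independent, each of probability at most $2^{-8}$. A union bound over $J'$ gives

$$\mathbb P(\text{all }i\in J\text{ are spoiled})\le2^{\#J}\,2^{-8\#J/4}=2^{-P^5}.$$

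*Step 3. All subspaces.* The ambient dimension is $4tP\le4P^2$. So the orthogonal projections of rank at most $tP$ contain a $(1/P)$-net, for the operator norm, of size at most $(3P)^{16P^4}$. This is less than $2^{P^5}$ for large $P$. With positive probability, every projection in the net thus has an unspoiled index.

On this event, let $W$ have dimension at most $tP$ and orthogonal projection $\Pi_W$. Choose $\Pi$ in the net within $1/P$ of $\Pi_W$, and an index $i$ that is unspoiled for $\Pi$. The vector $z=(I-\Pi_W)s_i$ belongs to $W^\perp$ and satisfies $|z|_2\le3\sqrt t$ and $|z-z_i|_2\le3\sqrt t/P\le\eta$. The $g_{lj}$ are unit vectors, so the lemma follows. $\blacksquare$

### A.7 Proof of Theorem 2

**Proof** Fix vectors $g_{ij}$ as in Lemma 7, and let $\mathcal K=\{f_i:i\in\mathcal I\}$.

*Step 1. The uniform norm.* The definition of $\mathcal X$ gives

$$\|f_i-g_{ij}\|_\infty\le1,\qquad\|f_i\|_\infty\le\sqrt{P/t},\qquad\|\cdot\|_\infty\le\sqrt P\,|\cdot|_2. \tag{7}$$

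Given $W$ of dimension at most $m=tP$, take $i$ and $z$ from Lemma 7 and put $x=z/(4\eta)$. Averaging over $j\in S_l$ gives $|\langle z,f_l\rangle-\mathbf 1_{\{l=i\}}|\le2\eta$ for all $l$. Since $\eta\le1/4$ and $C_1\ge3$,

$$|x|_2\le\frac{3\sqrt t}{4\eta}\le\sqrt P,\qquad|\langle x,f_l\rangle|\le\frac3{8\eta}\le\sqrt{P/t},\qquad|\langle x,f_l-g_{lj}\rangle|\le1.$$

Thus $x\in\mathcal X$. All functions of $W$ vanish at $x$, so

$$\inf_{g\in W}\|f_i-g\|_\infty\ge\langle x,f_i\rangle\ge\frac1{8\eta}=c\sqrt{P/t}. \tag{8}$$

*Step 2. Type $p$.* Let $X_0$ be $\mathbb C^{4m}$ with the norm $\sup_{x\in\mathcal X}|\langle x,f\rangle|$, and let $X_1$ be $\mathbb C^{4m}$ with the Euclidean norm. Put $\theta=2-2/p$. Let $\|\cdot\|$ be the restriction to $\mathbb R^{4m}$ of the complex interpolation norm of $[X_0,X_1]_\theta$, with $X_0$ or $X_1$ itself at the endpoints. Three standard properties of this method apply (Bergh and Löfström, 1976, Chapters 4 and 5):

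- Every vector satisfies $\|f\|\le\|f\|_\infty^{1-\theta}|f|_2^\theta$.
- Interpolating the identity map into $X_0$ gives $\|f\|_\infty\le P^{\theta/2}\|f\|$.
- The map $(f_a)\mapsto\sum_a\epsilon_af_a$ has norm $1$ from $\ell_1(X_0)$ to $L_2(X_0)$, and from $\ell_2(X_1)$ to $L_2(X_1)$. Since $1/p=(1-\theta)+\theta/2$, interpolation gives $T_p=1$.

The blocks are orthogonal, so $|f_i-g_{ij}|_2\le1$ and $|f_i|_2\le t^{-1/2}$. With (7), we get

$$\|f_i-g_{ij}\|\le1,\qquad\|f_i\|\le P^{(1-\theta)/2}t^{-1/2}=\Delta.$$

A uniformly chosen block has its index in $S_i$ with probability $1/2$, whence $r_P(\mathcal K)\le1$. Finally, (8) gives $d_m(\mathcal K)\ge cP^{-\theta/2}\sqrt{P/t}=c\Delta$. $\blacksquare$

### A.8 Proof of Corollary 8

**Proof** (i) Apply Theorem 1 with $P=\lfloor cm^a/\log^2m\rfloor$, first for $a=1$ and then for $a=p/2$.

(ii) For large $j$, set

$$P_j=2^j,\qquad t_j=\big\lfloor P_j^{(2/p-1)/(2\alpha+1)}\big\rfloor,\qquad m_j=t_jP_j.$$

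The exponent lies in $(0,1)$, so Theorem 2 applies, with $\Delta_j=P_j^{1/p-1/2}t_j^{-1/2}\ge t_j^\alpha$. Multiply its class by $P_j^{-\alpha}/\Delta_j$. This gives a class $\mathcal K_j$, in a space $\mathcal F_j$ of dimension $4m_j$, with the following properties:

- Its elements have norm at most $P_j^{-\alpha}$.
- A random subspace of dimension $P_j$ satisfies (1) with $\varepsilon=m_j^{-\alpha}$.
- We have $d_{m_j}(\mathcal K_j)\ge cP_j^{-\alpha}\ge c(2m_j)^{-\beta'}$.

Let $\mathcal F$ be the $\ell_2$-sum of the $\mathcal F_j$, which has $T_p=1$. The class $\mathcal K=\{0\}\cup\bigcup_j\mathcal K_j$ is compact. The projection onto $\mathcal F_j$ has norm $1$, so $d_{m_j}(\mathcal K)\ge d_{m_j}(\mathcal K_j)$.

Given an integer $Q\ge1$, take the sum of the whole spaces $\mathcal F_j$ with $m_j\le Q$ and of the random subspaces with $P_j\le Q<m_j$. Since $m_{j+1}\ge2m_j$, its dimension is at most $8Q+2Q$. Each nonzero target lies in a single $\mathcal K_j$, and is approximated within $Q^{-\alpha}$ with probability at least $1/2$; when $P_j>Q$, the zero function suffices. Hence $r_{10Q}(\mathcal K)\le Q^{-\alpha}$. $\blacksquare$
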